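# The Number of Sigmoidal Neurons Needed to Approximate Polynomials with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomials of degree at most $m$ in each of $d$ variables, with coefficients bounded by $L$, are approximated on $[-1,1]^d$ in the Chebyshev-weighted $L_p$ norm by networks with one hidden layer and unrestricted parameters. The usual construction takes $(m+1)^d$ neurons for every accuracy $\varepsilon$. For sufficiently small $\varepsilon$, the least number is shown to be exactly $(m+1)^d-1$ for the softsign, and exactly $(m+1)^d/2$ for the arctangent when $dm$ is odd. For fixed $d$, $0<\varepsilon\le L$, and the logistic, tanh, arctangent and softsign activations, it has order $(K\log(2m/K))^d$, where $K=\min\{m,\log((m+1)L/\varepsilon)\}$. The same networks approximate the class of bounded holomorphic functions on the unit polydisc at the sharp rate $\exp(-\Theta(n^{1/(2d)}))$ when $p<\infty$.

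## 1. Introduction

Feedforward neural networks with one hidden layer of sigmoidal units are dense among continuous functions on compact sets [1]. With $d$ inputs and $n$ hidden neurons, such a network computes
$$N(x)=\sum_{i=1}^n c_i\,\phi(w_i\cdot x+b_i),\tag{1.1}$$
where $w_i\in\mathbb R^d$ are the inner weights, $b_i\in\mathbb R$ the thresholds, and $c_i\in\mathbb R$ the outer weights. Common activations $\phi$ are the logistic function $1/(1+e^{-t})$, $\tanh t$, $\arctan t$, and the softsign $t/(1+|t|)$.

Estimates of the degree of approximation often pass through polynomials. Following Mhaskar [2] and Maiorov and Meir [3], Wang, Yang and Jing [4, Theorem 3.1] consider the polynomials of coordinate degree at most $m$ with coefficients bounded by $L$. They approximate these within $\varepsilon$ by finite differences involving $(m+1)^d$ neurons. This count depends neither on $L$, nor on $\varepsilon$, nor on $\phi$. We ask for the least number that will do.

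The closest results are those of Lin, Tegmark and Rolnick [5] and Rolnick and Tegmark [6]. For networks *without thresholds*, and activations with nonzero Taylor coefficients, they show that $x_1^{m_1}\cdots x_d^{m_d}$ takes exactly $\prod(m_i+1)$ neurons as $\varepsilon\to0$. With free thresholds, the standard rank bound for the product $x_1\cdots x_d$ gives only $\binom d{\lfloor d/2\rfloor}$; compare [7]. Other constructions [8, 9] have width polynomial in the degree, and [9] uses the oddness of tanh to halve the cost of odd univariate powers. At a prescribed accuracy, the single power $x^m$ can be approximated on $[0,1]$ by rational functions of bounded degree [10]. We know of no matching bounds for the whole class.

This paper gives two answers, with all weights and thresholds free. For small $\varepsilon$ we find the exact number for the softsign and, under a parity condition, for the arctangent. For all $0\le\varepsilon\le L$ we find its order for the four activations above. When $d$ and $L/\varepsilon\ge1$ are fixed, this order is $(\log m)^{2d}$.

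The same estimates give a sharp rate for analytic functions that may be singular on the boundary of the cube. Root-exponential rates of this kind are classical for sinc approximation [11]. Deep ReLU networks of size $O(|\log\varepsilon|^{2d+1})$ achieve accuracy $\varepsilon$ for related classes in the $H^1$ norm, for $d=2,3$ [12]. In our setting one hidden layer suffices, and a lower bound matches.

Several tools are borrowed: Hankel rank arguments as in [6, 7], geometric meshes as in [12], approximation of exponentials using one real pole [13], and Warren's sign counting [14, 15], which was applied to network approximation in [16].

## 2. Multivariate Polynomial Approximation and Interpolation

We first fix the notation. Put $\omega(x)=\prod_{i=1}^d(1-x_i^2)^{-1/2}$ and
$$\|f\|_{p,\omega}=\Big(\int_{[-1,1]^d}|f|^p\,\omega\,dx\Big)^{1/p},$$
with the supremum norm for $p=\infty$. Multi-indices are ordered coordinatewise, and $|s|=\sum s_i$. For $\mathbf m=(m_1,\dots,m_d)\ne0$, let $P_{\mathbf m}$ be the space of real polynomials $\sum_{0\le s\le\mathbf m}a_sx^s$. Its dimension is
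$$D=\prod_{i=1}^d(m_i+1).$$
Let $BP_{\mathbf m}(L)$ be the subset where all $|a_s|\le L$. We write $P_m$ and $BP_m(L)$ when every $m_i=m$.

For $0<\theta\le1$ and $0\le\delta\le1$, put
$$\Omega_{\theta,\delta}=\bigcup_{-1\le x\le1}\{z\in\mathbb C:\ |z-x|<\theta(1-|x|+\delta)\}.$$
This set lies in the disc $|z|<1+\delta$, and $\Omega_{1,0}$ is the unit disc. Let $A_{\theta,\delta}$ consist of the holomorphic functions on $\Omega_{\theta,\delta}^d$ that are bounded by $1$ and real at real points.

The positive constants $c,C$ may change from line to line. They depend only on $d$, and on $\theta$ and $\phi$ where these occur, unless stated otherwise.

### 2.1. Local Chebyshev Approximation

**Theorem 2.1.** *Let $0<\delta\le1$, let $k\ge1$ be an integer, and let $f\in A_{\theta,\delta}$. Then $f$ is approximated uniformly on $[-1,1]^d$, within $C\log^d(2/\delta)\,e^{-ck}$, by a sum of at most $C\log^d(2/\delta)$ functions*
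$$q(x)e^{-kt(x)}.\tag{2.1}$$
*In each term $q\in P_{2k}$ and $t$ is affine. On the cube, $t\ge0$ and $|q|\le C^k(1+t)^{2dk}$.*

*Proof.* The function
$$\chi(y)=e^{-ky}\sum_{j<k}\frac{(ky)^j}{j!}$$
decreases from $1$ to $0$ on $[0,\infty)$. Inserting the factors $2^{j-k}$ for $j\ge k$, or $2^{k-j}$ for $j<k$, gives $1-\chi(y)\le2^{-k}e^{ky}$ and $\chi(y)\le2^ke^{-ky/2}$. Hence
$$1-\chi(y)\le e^{-k/8}\quad(y\le\tfrac12),\qquad \chi(y)\le e^{-ky/8}\quad(y\ge2).\tag{2.2}$$

Let $\ell=2+\lceil\log_2(1/\delta)\rceil$. Put $y_0=0$ and $y_{\pm l}(x)=2^l(1\mp x)$ for $2\le l\le\ell$. Define functions and intervals by
$$\begin{aligned}
\psi_0&=1-\chi(y_2)-\chi(y_{-2}),& I_0&=[-\tfrac78,\tfrac78],\\
\psi_l&=\chi(y_l)-\chi(2y_l),& I_l&=\{\tfrac14\le y_l\le2\}&&(2\le|l|<\ell),\\
\psi_l&=\chi(y_l),& I_l&=\{0\le y_l\le2\}&&(|l|=\ell).
\end{aligned}$$
On $[-1,1]$ we have $\sum\psi_l=1$ and $|\psi_l|\le1$. With $Y_l=\max(1,y_l)$, (2.2) gives
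$$|\psi_l|\le e^{-kY_l/8}\quad\text{outside }I_l.\tag{2.3}$$

For $\mathbf l=(l_1,\dots,l_d)$, put $\psi_{\mathbf l}(x)=\prod\psi_{l_i}(x_i)$ and $I_{\mathbf l}=\prod I_{l_i}$. The set $\Omega_{\theta,\delta}$ contains the open neighbourhood of $I_l$ of radius $\theta|I_l|/14$. The Chebyshev coefficients of $f$ on $I_{\mathbf l}$ are therefore bounded by $2^d\rho^{-|s|}$, with $\rho=\rho(\theta)>1$. Truncation at coordinate degree $r=\lfloor k/32\rfloor$ gives a polynomial $p_{\mathbf l}$ with
$$|f-p_{\mathbf l}|\le Ce^{-ck},\qquad |p_{\mathbf l}|\le C\qquad\text{on }I_{\mathbf l}.$$
Chebyshev's growth inequality, applied in each variable, yields
$$|p_{\mathbf l}(x)|\le C\prod_{i:\,x_i\notin I_{l_i}}\big(3Y_{l_i}(x_i)\big)^r.\tag{2.4}$$
For $Y\ge1$ we have $(3Y)^r\le e^{kY/16}$. Thus (2.3) and (2.4) give $|\psi_{\mathbf l}(f-p_{\mathbf l})|\le Ce^{-k/16}$ outside $I_{\mathbf l}$. Summing over $\mathbf l$,
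$$\Big|f-\sum\psi_{\mathbf l}p_{\mathbf l}\Big|\le C\ell^de^{-ck}.$$

Each $\psi_{\mathbf l}p_{\mathbf l}$ expands into at most $3^d$ terms $\pm p_{\mathbf l}\prod\chi(y_i')$, where $y_i'$ is affine in $x_i$ and $y_i'\ge y_{l_i}(x_i)\ge0$. Such a term has the form (2.1) with $t=\sum y_i'$. The bound on $q$ follows from (2.4) and $\sum_{j<k}(ky)^j/j!\le e^k(1+y)^k$. ∎

### 2.2. Interpolation with Small Coefficients

**Theorem 2.2.** *There is an absolute integer $\Lambda\ge2$ with the following property. Let $1\le\ell\le k$ and $g\ge1$ be integers, and put*
$$H=4k\Lambda^{\ell-1},\qquad \tau=\frac1{gH}.$$
*There is a set $Z$ of $k\ell$ integers in $[1,H/2]$ such that every $v\in[0,1]^{Z^d}$ is interpolated by a polynomial $P$:*
$$P(\mathbf 1-\tau z)=v_z\qquad(z\in Z^d),$$
*where $\mathbf 1=(1,\dots,1)$. The coefficients of $P$ are at most $C^kg^{-d}$ in modulus, and its exponents in each variable lie in $[g,3kg\Lambda^{\ell-1})$.*

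*Proof.* For $0\le l<\ell$ and $1\le i\le k$, let
$$S_l=g\Lambda^l,\qquad x_{l,i}=1-\frac{k+i}{4kS_l},\qquad \zeta_{l,i}=x_{l,i}^{S_l}.$$
These nodes equal $1-\tau z$ for the distinct integers $z=(k+i)\Lambda^{\ell-1-l}$, which form $Z$. We have $\frac12\le\zeta_{l,i}\le e^{-1/4}$, and the mean value theorem gives $|\zeta_{l,i}-\zeta_{l,j}|\ge|i-j|/(8k)$. Put
$$W_{l,i}(\zeta)=\left(\frac{\zeta(1-\zeta)}{\zeta_{l,i}(1-\zeta_{l,i})}\right)^k\prod_{j\ne i}\frac{\zeta-\zeta_{l,j}}{\zeta_{l,i}-\zeta_{l,j}}.$$
The denominator of the last product has modulus at least
$$\frac{(i-1)!\,(k-i)!}{(8k)^{k-1}}\ge(16e)^{-k}.$$
So, for an absolute constant $C_0$, the coefficients of $W_{l,i}$ are bounded by $C_0^k$, and
$$|W_{l,i}(\zeta)|\le\big(C_0\zeta(1-\zeta)\big)^k\qquad(0\le\zeta\le1).\tag{2.5}$$

The polynomial $V(x)=1+x+\dots+x^{g-1}$ lies in $[g/2,g]$ at every node. Define
$$U_{l,i}(x)=\frac{V(x)}{V(x_{l,i})}\,W_{l,i}(x^{S_l}).$$
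Since $g$ divides $S_l$, its coefficients are bounded by $2C_0^k/g$. Its exponents lie in the stated range, and $U_{l,i}(x_{l,j})=\delta_{ij}$.

At a node $x$ of level $l'\ne l$, the number $\zeta=x^{S_l}$ satisfies either $\zeta\le e^{-\Lambda/4}$ or $\zeta\ge2^{-1/\Lambda}$. In both cases $\zeta(1-\zeta)\le4/\Lambda$. If $\Lambda\ge32C_0$, then (2.5) gives $|U_{l,i}(x)|\le2\cdot8^{-k}$.

There are at most $k^2$ nodes. The collocation matrix is therefore within $1/2$ of the identity in the row-sum norm, and its inverse has norm at most $2$. Hence $v$ is interpolated by a combination of at most $k^{2d}$ tensor products of the $U_{l,i}$, with coefficients bounded by $2^d$. ∎

### 2.3. A Rank Criterion

**Theorem 2.3.** *Let $f\in P_{\mathbf m}$ have a nonzero coefficient of $x^{\mathbf m}$. Suppose that*
$$f_j(x)=\sum_{i=1}^r\frac{c_{ij}}{1-v_{ij}\cdot x}\longrightarrow f(x)$$
*as distributions near $0\in\mathbb R^d$, where $c_{ij}\in\mathbb C$ and each sequence $(v_{ij})_j$ converges in $\mathbb C^d$. Then $r\ge D$.*

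*Proof.* The polynomials $Q_j=\prod_i(1-v_{ij}\cdot x)$ converge coefficientwise to some $Q$, so $Q_jf_j\to Qf$ as distributions. The $Q_jf_j$ are polynomials of bounded degree, so they also converge coefficientwise. Since $Q_j(0)=1$, every Taylor coefficient of $f_j$ at $0$ tends to that of $f$.

For $u$ analytic near $0$, consider the $D\times D$ matrix
$$\mathcal H(u)=\left(\frac{\partial^{\alpha+\beta}u(0)}{|\alpha+\beta|!}\right)_{0\le\alpha,\beta\le\mathbf m}.$$
For $u=1/(1-v\cdot x)$ it equals $(v^\alpha v^\beta)$, which has rank one. Thus $\mathcal H(f_j)$, and hence $\mathcal H(f)$, has rank at most $r$.

The entry of $\mathcal H(f)$ at $(\alpha,\mathbf m-\beta)$ vanishes unless $\alpha\le\beta$, and it is nonzero for $\alpha=\beta$. After reordering, $\mathcal H(f)$ is triangular with nonzero diagonal, so its rank is $D$. ∎

## 3. Approximation by Feedforward Neural Networks

Let $\phi$ be continuous. Let $F_n$ be the set of networks (1.1), and $\overline{F_n}$ its uniform closure on the cube. For $1\le p\le\infty$ and $L>0$, put
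$$\operatorname{dist}(\mathcal A,F_n,L_{p,\omega})=\sup_{f\in\mathcal A}\inf_{N\in F_n}\|f-N\|_{p,\omega},$$
$$n_\phi(\mathbf m,L,\varepsilon)=\min\{n\ge1:\ \operatorname{dist}(BP_{\mathbf m}(L),F_n,L_{p,\omega})\le\varepsilon\}.$$
By scaling, $n_\phi(\mathbf m):=n_\phi(\mathbf m,L,0)$ does not depend on $L$. When finite, it equals $n_\phi(\mathbf m,L,\varepsilon)$ for all sufficiently small $\varepsilon$.

We use the difference formula underlying [2–4]. If $G(w,x)$ is smooth for $w$ near $0$ and $x$ in the cube, then, uniformly in $x$,
$$\partial_w^sG(0,x)=\lim_{h\to0}h^{-|s|}\sum_{0\le l\le s}(-1)^{|s-l|}\binom sl G(hl,x).\tag{3.1}$$
The same holds with the centred nodes $h(l-s/2)$. By (3.1), any combination of the derivatives with $s\le\mathbf m$ is a limit of combinations of $D$ functions $G(hl,\cdot)$.

### 3.1. Arbitrary Accuracy

**Theorem 3.1.** *Let $\mathbf m\ne0$ and $1\le p\le\infty$.*

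*(a) For the softsign, $n_\phi(\mathbf m)=D-1$.*

*(b) Let $\phi$ be odd and infinitely differentiable near $0$, with $\phi^{(j)}(0)\ne0$ for all odd $j$, as holds for $\tanh$, $\arctan$ and $\operatorname{erf}$. Then*
$$n_\phi(\mathbf m)\le\begin{cases}\dfrac D2,&|\mathbf m|\text{ odd},\\[2mm] \dfrac D2\Big(1+\dfrac1{1+\max m_i}\Big),&|\mathbf m|\text{ even}.\end{cases}$$

*(c) For $\phi=\arctan$, we have $n_\phi(\mathbf m)\ge D/2$, with equality when $|\mathbf m|$ is odd.*

*The lower bounds in (a) and (c) hold for each single $P\in P_{\mathbf m}$ with $a_{\mathbf m}\ne0$.*

*Proof.* Fix such a $P$. These polynomials are dense in $P_{\mathbf m}$, so they also suffice for the upper bounds.

*Proof of (b).* Suppose that $|\mathbf m|$ is odd. With unknowns $\gamma_t$, $0\le t\le\mathbf m$, put
$$E(w)=\sum_{|t|\text{ even}}\gamma_tw^t,\qquad O(w)=\sum_{|t|\text{ odd}}\gamma_tw^t,$$
$$G(w,x)=E(w)\,\phi\big(w\cdot x+O(w)\big).$$
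Each $G(w,\cdot)$ is a single neuron, and $G$ is odd in $w$. In the centred formula (3.1) with $s=\mathbf m$, the distinct indices $l$ and $\mathbf m-l$ therefore give equal terms. Writing $[w^t]$ for a Taylor coefficient at $0$, we conclude that
$$[w^{\mathbf m}]G=\sum_{s\le\mathbf m}\frac{x^s}{s!}\,[w^{\mathbf m-s}]\Big(E(w)\,\phi^{(|s|)}(O(w))\Big)\tag{3.2}$$
belongs to $\overline{F_{D/2}}$.

Put $t=\mathbf m-s$. Up to terms involving only $\gamma_{t'}$ with $|t'|<|t|$, the coefficient of $x^s/s!$ in (3.2) is
$$\gamma_t\,\phi^{(|s|)}(0)\quad(|t|\text{ even}),\qquad \gamma_0\gamma_t\,\phi^{(|s|+1)}(0)\quad(|t|\text{ odd}).$$
Both derivatives have odd order, so they are nonzero. Matching $a_{\mathbf m}$ determines $\gamma_0\ne0$. The other $\gamma_t$ can then be chosen in order of increasing $|t|$ so that (3.2) equals $P$.

If $|\mathbf m|$ is even, increase its largest coordinate by one and apply the odd case.

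*Proof of (c).* Suppose that $N_j\in F_n$ and $N_j\to P$ in $L_{p,\omega}$, hence in $L_1$. Normalize the coefficient vectors of the complex affine functions $w_{ij}\cdot x+b_{ij}+\mathrm i$ to length one. Along a subsequence they converge to nonzero affine functions. Choose an interior point $x_0$ of the cube at which none of the limits vanishes. Then the vectors
$$v_{ij}=-\frac{w_{ij}}{w_{ij}\cdot x_0+b_{ij}+\mathrm i}$$
converge. Partial fractions give
$$x\cdot\nabla N_j(x_0+x)=\sum_{i=1}^n\frac{c_{ij}}{2\mathrm i}\left(\frac1{1-v_{ij}\cdot x}-\frac1{1-\overline{v_{ij}}\cdot x}\right).$$
The left side converges as a distribution near $0$ to $x\cdot\nabla P(x_0+x)$. This polynomial lies in $P_{\mathbf m}$, and its coefficient of $x^{\mathbf m}$ is $|\mathbf m|a_{\mathbf m}\ne0$. Theorem 2.3 gives $2n\ge D$.

*Lower bound in (a).* Again let $N_j\to P$. After passing to a subsequence and discarding zero neurons, we may assume that the normalized affine functions $w_{ij}\cdot x+b_{ij}$ converge. Choose a closed ball inside the cube that misses the zeros of their limits. For large $j$, the $i$th argument has a constant sign $e_i$ on this ball, so there
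$$\phi(w_{ij}\cdot x+b_{ij})=e_i-\frac{e_i}{1+e_i(w_{ij}\cdot x+b_{ij})}.$$
Normalize these denominators and pass to a further convergent subsequence. Choose $x_0$ inside the ball, off the zeros of the limits. Theorem 2.3 now applies to $N_j(x_0+x)$ with at most $n+1$ terms, the constant being the term with $v=0$. Thus $n\ge D-1$.

*Upper bound in (a).* If $|\mathbf m|=1$, then $P$ is affine and $h^{-1}\phi(hP)\to P$, so one neuron suffices.

Let $|\mathbf m|\ge2$. Applying (3.1) to $1/(1+w\cdot x)$ gives numbers $c_l=c_l(h)$ with
$$\sum_{l\le\mathbf m}\frac{c_l}{1+hl\cdot x}\to P(x),\qquad h^{|\mathbf m|}c_l\to\frac{(-1)^{|l|}a_{\mathbf m}}{|\mathbf m|!}\binom{\mathbf m}l.$$
For small $h>0$, both signs occur among the $c_l$ with $l\ne0$. We can therefore choose $\lambda_l\ge2$ with $-\sum_{l\ne0}c_l\lambda_l=c_0$. Once $|hl\cdot x|\le1/2$ on the cube,
$$-c_l\lambda_l\,\phi\big(\lambda_l(1+hl\cdot x)-1\big)=\frac{c_l}{1+hl\cdot x}-c_l\lambda_l.$$
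The sum of these $D-1$ neurons tends to $P$. ∎

Two consequences may be noted. (i) Multiplying $d$ numbers to arbitrary accuracy takes exactly $2^d-1$ softsign neurons and, for odd $d$, exactly $2^{d-1}$ arctangent neurons. (ii) Although a neuron has $d+2$ parameters, a softsign or arctangent neuron accounts for at most two of the $D$ coefficients, however large $d$ is.

### 3.2. Prescribed Accuracy

For the upper bound we assume that some sequence of functions $\alpha_j\phi(a_jt+b_j)+\alpha_j'$ has one of the following limits.

(1) It converges to $e^t$, locally uniformly on $\mathbb R$.

(2) It converges to $t^{-\beta}$, locally uniformly on $(0,\infty)$, for some $\beta>0$.

The tails of the logistic function, tanh and erf give (1). The arctangent and the softsign satisfy (2) with $\beta=1$, since $j(\phi(+\infty)-\phi(jt))\to1/t$.

**Theorem 3.2.** *Let $m\ge1$, $1\le p\le\infty$ and $0\le\varepsilon\le L$. Put*
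$$K=\min\Big\{m,\ \log\frac{(m+1)L}{\varepsilon}\Big\},$$
*with $K=m$ when $\varepsilon=0$. For the logistic, tanh, arctangent and softsign activations,*
$$c\Big(K\log\frac{2m}K\Big)^d\le n_\phi(m,L,\varepsilon)\le C\Big(K\log\frac{2m}K\Big)^d.\tag{3.3}$$
*The upper bound holds for every $\phi$ satisfying (1) or (2). The constants depend only on $d$ and $\phi$.*

The proof rests on two lemmas.

**Lemma 3.3.** *Suppose that (1) or (2) holds. Then $P_m\subset\overline{F_{(m+1)^d+1}}$. Moreover, for $0<\delta\le1$ and integers $k\ge1$, every $f\in A_{\theta,\delta}$ is uniformly within $C\log^d(2/\delta)\,e^{-ck}$ of a network with at most $C(k\log(2/\delta))^d$ neurons.*

*Proof.* All the additive constants $\alpha_j'$ in a sum can be supplied by one neuron with zero inner weight. Let $t$ be affine and nonnegative on the cube.

Under (1), apply (3.1) to $G=e^{w\cdot x-kt(x)}$. This gives
$$qe^{-kt}\in\overline{F_{(R+1)^d+1}}\qquad(q\in P_R).$$
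The first assertion is the case $t=0$, and the second follows from Theorem 2.1.

Under (2), apply (3.1) to $G=(1+t(x)+w\cdot x)^{-\beta}$. Its derivatives at $w=0$ are nonzero multiples of $x^s(1+t)^{-\beta-|s|}$. The case $t=0$ again gives the first assertion. Since $1+t(0)\ne0$, the polynomials $x^s(1+t)^{R-|s|}$ with $|s|\le R$ span all polynomials of total degree at most $R$. Hence
$$\tilde q\,(1+t)^{-\beta-R}\in\overline{F_{(R+1)^d+1}}\qquad(\deg\tilde q\le R).\tag{3.4}$$
It remains to approximate a term (2.1) within $e^{-k}$ by a function (3.4) with $R\le Ck$.

Put $y=1/(1+t)\in(0,1]$ and $\gamma=2dk+\beta$. Then
$$qe^{-kt}=qy^\gamma u(y),\qquad u(y)=y^{-\gamma}e^{k-k/y},\qquad |qy^\gamma|\le C^k.$$
The function $u$ extends smoothly to $[0,1]$. On the circle $|z-y|=y/2$ we have $|z|\ge y/2$ and $\operatorname{Re}(1/z)\ge2/(3y)$. Cauchy's estimate gives
$$|u^{(k)}(y)|\le k!\,e^k(2/y)^{k+\gamma}e^{-2k/(3y)}\le k!\,C^k.$$
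By Jackson's theorem [17, Chapter 4], for $r>k$ some polynomial $u_r$ of degree at most $r$ satisfies
$$\|u-u_r\|_{C[0,1]}\le(r-k)^{-k}\|u^{(k)}\|_{C[0,1]}.$$
Take $r=(A+1)k$ with a sufficiently large constant integer $A$. Then
$$|qy^\gamma(u-u_r)|\le(C/A)^k\le e^{-k}.$$
Finally, $qy^\gamma u_r(y)$ has the form (3.4), with $R=2dk+r$ and $\tilde q=q\,y^{-r}u_r(y)$. ∎

**Lemma 3.4.** *Let $\phi$ be one of the four activations of Theorem 3.2. There is $C_1\ge1$ with the following property. If positive integers $k,\ell,g,n$ satisfy*
$$\ell\le k,\qquad 3kg\Lambda^{\ell-1}\le m,\qquad 2(d+2)n\le(k\ell)^d,$$
*then, for $1\le p\le\infty$,*
$$\operatorname{dist}(BP_m(L),F_n,L_{p,\omega})\ge Lg^{d/2}e^{-C_1k}.$$

*Proof.* Suppose that the distance is less than $Lg^{d/2}\rho^{d+4}$, where $0<\rho<1$. It suffices to show that $\rho\ge C^{-k}$. We use the notation of Theorem 2.2, noting that $n$, $H$ and $|Z|^d$ are at most $C^k$.

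*Step 1: values at the nodes.* Given $v\in[0,1]^{Z^d}$, take $P$ from Theorem 2.2. By scaling and Hölder's inequality, some $N\in F_n$ satisfies
$$\|P-N\|_{1,\omega}\le C^kg^{-d/2}\rho^{d+4}.$$
Write $\tilde f(z)=f(\mathbf 1-\tau z)$. This substitution maps $[0,H]^d$ onto $[1-1/g,1]^d$, where $\omega\ge(g/2)^{d/2}$. Therefore
$$\int_{[0,H]^d}|\tilde P-\tilde N|\,dz\le C^k\rho^{d+4}.\tag{3.5}$$
The polynomial $P$ has at most $(gH)^d$ coefficients, and its coordinate degrees are less than $1/\tau$. So $|\nabla\tilde P|\le C^k$ on $[0,H]^d$.

The boxes $z+[0,\rho]^d$, $z\in Z^d$, are disjoint and lie in $[0,H]^d$. Averaging (3.5) over them gives a common shift $y\in[0,\rho]^d$ with
$$|\tilde N(z+y)-v_z|\le C^k\rho\qquad(z\in Z^d).\tag{3.6}$$
The function $\tilde N(\cdot+y)$ again belongs to $F_n$.

*Step 2: derivatives for the arctangent.* For this activation we need (3.6) with $\partial_1\tilde N$ in place of $\tilde N$. Put
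$$P^*=-\tau^{-1}\int_0^{x_1}P\,dx_1.$$
All exponents of $P$ lie in $[g,m)$. Hence $P^*\in P_m$, and its coefficients are still bounded by $C^kg^{-d}$. Choose $N$ so that (3.5) holds for $P^*$, and note that $\partial_1\tilde P^*=\tilde P$.

Take $\sigma=C^k\rho\ge\rho$ such that $|\tilde P-v_z|\le\sigma/2$ on each box, and let
$$E_z=\{y\in[0,\rho]^d:\ |\partial_1\tilde N(z+y)-v_z|>\sigma\}.$$
On a line parallel to the first axis, $\partial_1\tilde N$ is rational of degree at most $2n$. Such a line therefore meets $E_z$ in at most $4n+1$ intervals. On each of them, $\partial_1(\tilde N-\tilde P^*)$ has constant sign and modulus at least $\sigma/2$. An interval of length $a$ thus contributes at least $\sigma a^2/8$ to the integral of $|\tilde N-\tilde P^*|$. The Cauchy–Schwarz inequality gives
$$\frac{\sigma|E_z|^2}{8(4n+1)\rho^{d-1}}\le C^k\rho^{d+4},$$
and so $\sum_z|E_z|\le C^k\rho^{d+1}$.

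If this sum is at least $\rho^d$ for some $v$, then $\rho\ge C^{-k}$ and we are done. Otherwise some $y$ avoids all the $E_z$, which gives (3.6) for $\partial_1\tilde N$.

*Step 3: counting signs.* We use Warren's theorem [14] in the form given in [15]: if $M\ge\kappa$, then $M$ real polynomials of degree at most $\Delta$ in $\kappa$ variables have at most $(8e\Delta M/\kappa)^\kappa$ sign vectors in $\{-1,0,1\}^M$.

Put $\kappa=(d+2)n$ and retain $2\kappa$ points of $Z^d$. Let $\mathcal V\subset\mathbb R^{2\kappa}$ be the set of vectors $(N(z))_z$ with $N\in F_n$. For the arctangent use $(\partial_1N(z))_z$ instead. By Steps 1 and 2, $\mathcal V$ comes within $C^k\rho$ of every point of $[0,1]^{2\kappa}$ in the maximum norm.

Each coordinate is a quotient $A_z/B_z$ of polynomials of degree at most $CnH$ in $\kappa$ parameters, with $B_z>0$:

- For the logistic function and tanh, the parameters are the outer weights and exponentials of the inner weights and thresholds. This works because $z$ has integer coordinates in $[1,H]$.
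- For the derivative of the arctangent, the original parameters serve.
- For the softsign, first fix the signs of all $w_i\cdot z+b_i$. By Warren's theorem there are at most $(16en)^\kappa$ choices.

For an integer $R\ge1$, apply Warren's theorem to the polynomials $RA_z-jB_z$, $0\le j\le R$. It shows that $\mathcal V$ meets at most $(Cn^2HR)^\kappa$ of the $R^{2\kappa}$ open grid cubes of side $1/R$ in $[0,1]^{2\kappa}$. For some $R\le C^k$, one cube is therefore missed. Its centre is at distance at least $1/(2R)$ from $\mathcal V$, so $\rho\ge C^{-k}$. ∎

*Proof of Theorem 3.2.* Note that $\log(m+1)\le K\le m$, and hence $\log(2m/K)\le2K$.

For the upper bound, the case $K=m$ follows from the first assertion of Lemma 3.3. If $K<m$, put $\delta=K/m$. Every $P\in BP_m(L)$ is bounded on $\Omega_{1,\delta}^d$ by
$$L(m+1)^d(1+\delta)^{dm}\le Le^{2dK}.$$
Apply Lemma 3.3 with $k=\lceil CK\rceil$ and $C$ large. The resulting error in $L_{p,\omega}$ is at most $Le^{-K}\le\varepsilon$, and the number of neurons is as in (3.3).

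For the lower bound we may assume that $m$ is large, since $n_\phi\ge1$. There are two cases.

If $\varepsilon\le Le^{-K/2}$, take
$$g=1,\qquad k=\Big\lfloor\frac K{3C_1}\Big\rfloor,\qquad \ell=\min\Big\{k,\ 1+\Big\lfloor\log_\Lambda\frac mK\Big\rfloor\Big\}.$$
Then $3k\Lambda^{\ell-1}\le m$ and $Le^{-C_1k}>\varepsilon$. Also $k\ge cK$ and $\ell\ge c\log(2m/K)$.

If $\varepsilon>Le^{-K/2}$, then $K<2\log(m+1)$. Take $g=\lceil\sqrt m\,\rceil$ and $k=\ell=\lfloor c\log m\rfloor$. For a small enough constant $c$, we have $3kg\Lambda^{\ell-1}\le m$ and $Lg^{d/2}e^{-C_1k}>L\ge\varepsilon$.

In both cases $k\ell\ge cK\log(2m/K)$, and Lemma 3.4 gives $n_\phi(m,L,\varepsilon)>(k\ell)^d/(2d+4)$. ∎

For the four activations and fixed $d$, the two ends of the range read as follows. (i) If $L/\varepsilon\ge1$ is fixed, or grows like a power of $m$, the number of neurons has order $(\log m)^{2d}$. (ii) Order $m^d$ is needed precisely when $\log(L/\varepsilon)$ is at least of order $m$.

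### 3.3. Analytic Functions with Boundary Singularities

The same lemmas give our last result.

**Theorem 3.5.** *Let $0<\theta\le1$ and $1\le p<\infty$. For the four activations of Theorem 3.2 and all $n\ge1$,*
$$e^{-Cn^{1/(2d)}}\le\operatorname{dist}(A_{\theta,0},F_n,L_{p,\omega})\le Ce^{-cn^{1/(2d)}}.$$
*The upper bound holds whenever (1) or (2) does. The constants may also depend on $p$.*

*Proof.* For $f\in A_{\theta,0}$, the function $f_\delta(z)=f(z/(1+\delta))$ belongs to $A_{\theta,\delta}$. Where all $1-|x_i|\ge\sqrt\delta$, Cauchy's estimate gives $|f-f_\delta|\le d\sqrt\delta/\theta$. The rest of the cube has $\omega$-measure at most $C\delta^{1/4}$. Therefore
$$\|f-f_\delta\|_{p,\omega}\le C\delta^{1/(4p)}.$$
Lemma 3.3 with $\delta=e^{-k}$ now gives error $Ce^{-ck}$ with $Ck^{2d}$ neurons, which is the upper bound.

For the lower bound, take
$$k=\ell=\big\lceil((2d+4)n)^{1/(2d)}\big\rceil,\qquad g=1,\qquad m=3k\Lambda^{k-1},\qquad L=(m+1)^{-d}.$$
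Then $BP_m(L)\subset A_{\theta,0}$ and $L\ge e^{-Ck}$. Lemma 3.4 completes the proof. ∎

Polynomials converge only algebraically on this class. Indeed, it contains $\sqrt{(1-x_1)/2}$, whose $j$th Chebyshev coefficient has exact order $j^{-2}$.

## 4. Conclusion

We have studied the least width at which networks of the form (1.1) approximate $BP_{\mathbf m}(L)$. At arbitrary accuracy it is $D-1$ for the softsign, and $D/2$ for the arctangent when $|\mathbf m|$ is odd. For equal coordinate degrees, fixed $d$ and $0\le\varepsilon\le L$, its order is $(K\log(2m/K))^d$ for four standard sigmoids.

Two exact values remain undetermined. For the arctangent with $|\mathbf m|$ even, our bounds differ by the factor $1+1/(1+\max m_i)$. For tanh we prove the upper bound of Theorem 3.1(b) and the order in Theorem 3.2, but we do not claim that the constant $1/2$ is best.
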